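\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\UU}{{\mathcal U}}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rint}{int}

\title[Generic well-posedness in convex vector optimization]{An elementary proof of generic well-posedness in convex vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{vector optimization, well-posedness, Baire category, nonlinear scalarization}

\subjclass[2020]{90C29, 90C25, 49K40}

\begin{document}

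\begin{abstract}
Let $X$ and $Y$ be Banach spaces and let the order of $Y$ be given by a closed convex pointed cone $C$ having interior points. A theorem of Rocca \cite{rocca} states that, among the $C$-convex and $C$-lower semicontinuous functions $f:X\to Y$, those which are well-posed in the sense of Dentcheva and Helbig at some efficient point contain a dense $G_\delta$ set. We give a short and self-contained proof of this theorem, based on comparing the value of a scalarization of $f$ at a point with its values on a sphere around that point. The only theorems used without proof are Baire's category theorem and Cantor's intersection theorem.
\end{abstract}

\maketitle

\section{Introduction}

A scalar minimization problem is Tykhonov well-posed when it has a solution to which all minimizing sequences converge. In infinite dimensions a convex problem may lack this property even if it has exactly one solution. Nevertheless, most convex problems, in the sense of Baire category, are well-posed (see e.g. \cite{bl}, \cite{il}, \cite{lucchetti}). For vector problems several notions of well-posedness are available, and they are compared in \cite{mmr}. We deal with the one of Dentcheva and Helbig \cite{dh}, which requires the level sets to shrink to a given efficient point.

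Rocca \cite[Theorem 5.3]{rocca} carried the scalar genericity theorem over to this notion, for cone-convex functions between Banach spaces. His proof, which starts from an idea in \cite{lm}, is the only earlier one we know. It scalarizes by a positive linear functional and obtains a $G_\delta$ set from the Furi--Vignoli criterion and a continuity theorem for diameters of level sets. Density is derived from subgradients, a coercivity estimate and Ekeland's principle. The return to the vector problem goes through characterizations of efficiency and of well-posedness by the oriented distance.

Our purpose is to prove the same theorem without any of these tools. We scalarize $f$ by a function $u$ whose level sets are themselves level sets of $f$, and we ask for a point $z$ such that
\[
u(z)<\inf_{\|x-z\|=1/n}u(x).
\]
This is a strict inequality involving only a bounded set, so it is an open condition. It is a dense condition by one explicit perturbation, which needs only an approximate minimizer and no bound on its position. Finally, by convexity, it confines a whole level set to a ball of radius $1/n$.

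The ingredients have known origins. The category scheme is that of Deville, Godefroy and Zizler \cite{dgz} (see \cite{fqt} for vector versions), who take the infimum over the exterior of a ball and perturb by bump functions; convexity lets us take it over the sphere alone. The scalarization is the Gerstewitz functional \cite{gw}, and the study of pointwise well-posedness through nonlinear scalarization goes back at least to \cite{mmr}, \cite{durea}. Perturbations by a norm times an interior vector of the cone appear in \cite{rocca}, and adding a small quadratic term is a standard device of the scalar theory.

Section \ref{prel} fixes the setting and the scalarization. Section \ref{wp} shows that the inequalities above imply well-posedness. Section \ref{gen} shows that they hold generically.

\section{Preliminaries}\label{prel}

Throughout, $X$ and $Y$ are nonzero real Banach spaces and $C\subseteq Y$ is a closed convex pointed cone with $\rint C\neq\emptyset$. We write $y\le_C y'$ for $y'-y\in C$. The level sets of $f:X\to Y$ are
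\[
L_f^C(y)=\{x\in X: f(x)\le_C y\},\qquad y\in Y.
\]
The set $\Eff(X,f)$ of efficient solutions of the problem
\begin{equation}\tag{$X,f$}\label{vp}
\min f(x),\quad x\in X,
\end{equation}
consists of the points $\bar x$ for which $f(x)\le_C f(\bar x)$ implies $f(x)=f(\bar x)$.

\begin{definition}\cite{luc}
We call $f:X\to Y$ \emph{$C$-convex} if
\[
f(tx+(1-t)z)\le_C tf(x)+(1-t)f(z)\qquad\text{for all } x,z\in X,\ t\in[0,1],
\]
and \emph{$C$-lower semicontinuous} ($C$-lsc) if all its level sets are closed. The set of functions with both properties is denoted by $\FF$.
\end{definition}

Fix $e\in\rint C$, rescaled so that $C$ contains the closed ball of centre $e$ and radius $1$. Then $-\|y\|e\le_C y\le_C\|y\|e$ for all $y\in Y$, and $-e\notin C$ because $C$ is pointed. Therefore $\{t\in\RR: y\le_C te\}$ is a closed half-line which contains $\|y\|$ and is bounded below by $-\|y\|$. Its least element $\varphi(y)$ defines the Gerstewitz functional $\varphi:Y\to\RR$, so that
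\begin{equation}\label{phi}
\varphi(y)\le t\iff y\le_C te.
\end{equation}
We put $u_f=\varphi\circ f$. The following properties are well known (see e.g. \cite{gw}, \cite{luc}), and each is read off from \eqref{phi}.

\begin{lemma}\label{basic}
Let $y,y',w\in Y$, $t\in\RR$ and $f:X\to Y$.
\begin{itemize}
\item[1.] $\varphi(y+te)=\varphi(y)+t$.
\item[2.] If $y\le_C y'+w$, then $\varphi(y)\le\varphi(y')+\|w\|$. In particular, $\varphi$ is $1$-Lipschitz.
\item[3.] If $f$ is $C$-convex, then $u_f$ is convex.
\item[4.] $f$ is $C$-lsc if and only if $\varphi(f(\cdot)-y)$ is lsc for every $y\in Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Item 1 is immediate. For item 2, note that $y'+w\le_C(\varphi(y')+\|w\|)e$. For item 3, note that $tf(x)+(1-t)f(z)\le_C(tu_f(x)+(1-t)u_f(z))e$ when $t\in[0,1]$. Item 4 holds because $\{x:\varphi(f(x)-y)\le t\}=L_f^C(y+te)$.
\end{proof}

We give $\FF$ the topology of uniform convergence on bounded sets, which is induced by the distance
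\[
d(f,g)=\sum_{i=1}^\infty 2^{-i}\min\Big\{1,\ \sup_{\|x\|\le i}\|f(x)-g(x)\|\Big\}.
\]

\begin{lemma}\label{space}
The metric space $(\FF,d)$ is complete. If $f\in\FF$ and $p:X\to\RR$ is convex and continuous, then $f+pe\in\FF$.
\end{lemma}

\begin{proof}
As $Y$ is complete, a Cauchy sequence $(f_k)$ in $\FF$ converges uniformly on bounded sets to some $g:X\to Y$, and $g$ is $C$-convex because $C$ is closed. For each $y$, the lsc functions $\varphi(f_k(\cdot)-y)$ converge uniformly on bounded sets to $\varphi(g(\cdot)-y)$, which is therefore lsc. Thus $g\in\FF$ by item 4 of Lemma \ref{basic}.

The function $f+pe$ is $C$-convex because $e\in C$. It is $C$-lsc, by the same item, because $\varphi(f(x)+p(x)e-y)=\varphi(f(x)-y)+p(x)$.
\end{proof}

\section{A sufficient condition for DH-well-posedness}\label{wp}

In this section we state the notion of Dentcheva and Helbig and derive it from inequalities on spheres.

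\begin{definition}\cite{dh}
Problem \eqref{vp} is \emph{DH-well-posed} (DH-wp) at a point $\bar x\in\Eff(X,f)$ when
\begin{equation}\label{dhwp}
\inf_{\alpha>0}\diam L_f^C(f(\bar x)+\alpha c)=0\qquad\text{for every } c\in C.
\end{equation}
\end{definition}

For $n=1,2,\ldots$ define
\[
\UU_n=\Big\{f\in\FF:\ u_f(z)<\inf_{\|x-z\|=1/n}u_f(x)\ \text{ for some } z\in X\Big\}.
\]

\begin{proposition}\label{sufficient}
If $f\in\bigcap_{n}\UU_n$, then there is $\bar x\in\Eff(X,f)$ at which problem \eqref{vp} is DH-wp.
\end{proposition}

\begin{proof}
For each $n$ choose $z_n$ with
\[
u_f(z_n)<m_n:=\inf_{\|x-z_n\|=1/n}u_f(x).
\]
The convex set $V_n=\{x:u_f(x)<m_n\}$ contains $z_n$ and misses the sphere $\|x-z_n\|=1/n$. So it lies inside that sphere, and $\diam V_n\le 2/n$.

The sets $K_n=\{x:u_f(x)\le\min_{j\le n}u_f(z_j)\}$ are nonempty, closed and decreasing, and $K_n\subseteq V_n$. By Cantor's intersection theorem they have a common point $\bar x$. Thus $u_f(\bar x)<m_n$ for all $n$.

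Given $c\in C$ and $n$, take $\alpha>0$ with $u_f(\bar x)+\alpha\|c\|<m_n$. Item 2 of Lemma \ref{basic} gives
\[
L_f^C(f(\bar x)+\alpha c)\subseteq V_n,
\]
and \eqref{dhwp} follows. For $c=0$, condition \eqref{dhwp} says that $L_f^C(f(\bar x))=\{\bar x\}$, so $\bar x$ is efficient.
\end{proof}

\section{Genericity of DH-well-posed problems}\label{gen}

It remains to show that the sets $\UU_n$ are open and dense. We begin with a standard estimate.

\begin{lemma}\label{below}
If $u:X\to\RR$ is convex and lsc and $\delta>0$, then $u+\delta\|\cdot\|^2$ is bounded below.
\end{lemma}

\begin{proof}
Choose $\rho>0$ such that $u\ge u(0)-1$ on the ball of centre $0$ and radius $\rho$. For $x\in X$ and $t=\rho/(\rho+\|x\|)$ the point $tx$ lies in this ball, so
\[
u(0)-1\le u(tx)\le(1-t)u(0)+tu(x).
\]
Hence $u(x)+\delta\|x\|^2\ge u(0)-1-\|x\|/\rho+\delta\|x\|^2$, and the right side is bounded below.
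\end{proof}

The square cannot be replaced by the first power.

\begin{example}
On $X=\RR$ take $u(x)=x$. For $0<\delta<1$ the function $u+\delta|\cdot|$ is unbounded below. Accordingly, the exponent $1$ has to be excluded in \cite[Proposition 5.1]{rocca}, and a larger one is needed in the first perturbation in the proof of \cite[Theorem 5.3]{rocca}.
\end{example}

\begin{proposition}\label{opendense}
Each $\UU_n$ is open and dense in $\FF$.
\end{proposition}

\begin{proof}
Let $f\in\UU_n$, with corresponding point $z$, and let $\gamma>0$ be the difference between the two sides of the defining inequality. Since $\varphi$ is $1$-Lipschitz, the same $z$ works for every $g\in\FF$ with $\|g(x)-f(x)\|\le\gamma/3$ on the ball $\|x-z\|\le 1/n$. So $\UU_n$ is open.

Now let $f\in\FF$ be arbitrary and let $\delta>0$. By Lemma \ref{below} the function $v=u_f+\delta\|\cdot\|^2$ is bounded below. Choose $z$ with $v(z)\le\inf_X v+\delta/(2n)$ and set
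\[
g(x)=f(x)+\delta\big(\|x\|^2+\|x-z\|-\|z\|\big)e.
\]
Then $g\in\FF$ by Lemma \ref{space}. For $\|x-z\|=1/n$, item 1 of Lemma \ref{basic} gives
\[
u_g(x)-u_g(z)=v(x)-v(z)+\frac{\delta}{n}\ge\frac{\delta}{2n},
\]
so $g\in\UU_n$. Moreover $\big|\|x-z\|-\|z\|\big|\le\|x\|$, and therefore
\begin{equation}\label{small}
\|g(x)-f(x)\|\le\delta\big(\|x\|^2+\|x\|\big)\|e\|\qquad\text{for all }x\in X.
\end{equation}
This bound does not involve $z$. Hence $g\to f$ uniformly on bounded sets as $\delta\to0$, and $\UU_n$ is dense.
\end{proof}

We can now prove Rocca's theorem.

\begin{theorem}\label{main}
Let $\FF$ be the space of $C$-convex, $C$-lsc functions $f:X\to Y$ with the topology of uniform convergence on bounded sets. There is a dense $G_\delta$ subset of $\FF$ such that, for each of its elements $f$, the set $\Eff(X,f)$ is nonempty and problem \eqref{vp} is DH-wp at some $\bar x\in\Eff(X,f)$.
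\end{theorem}

\begin{proof}
By Lemma \ref{space}, Proposition \ref{opendense} and Baire's theorem, $\bigcap_n\UU_n$ is a dense $G_\delta$ set. Its elements have the required property by Proposition \ref{sufficient}.
\end{proof}

\begin{remark}
The distance $d'$ written down in \cite[(4.3)]{rocca} is set equal to $1$ whenever $f-g$ is unbounded on some ball. Thus $d'(f_k,f)\to0$ means that $d(f_k,f)\to 0$ and that, for all large $k$, the difference $f_k-f$ is bounded on every ball. The proof covers this possibly finer topology as well. The sets $\UU_n$ remain open, and they remain dense by \eqref{small}. A $d'$-Cauchy sequence $(f_k)$ has a $d$-limit $f\in\FF$. From some index on, the differences $f_k-f_m$ are bounded on every ball, hence so are the differences $f_k-f$. Therefore $(\FF,d')$ is complete too.
\end{remark}

\end{document}
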